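# Direct Sum Fails for the Communication Complexity of Multipartite Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Wei, Yao and Zhang showed that the number of qubits that $k$ parties must exchange to generate a pure state exactly lies between $\mathsf M/2$ and $(k-1)\mathsf M/k$, where $\mathsf M$ is the sum of the rounded logarithms of the local ranks. This leaves room to save a factor $2-2/k$ by generating several states together. We show that, as $k$ grows, all of this room can be used.

1. One copy of the $k$-party W state costs $k-1$ qubits. In the limit of many copies, exact generation costs $k/2+O(\log^2k/k)$ qubits per copy.
2. For every $k\ge3$, identical copies of suitable high-dimensional states save a factor approaching $3/2-1/k$.
3. There are explicit states, of arbitrarily large dimension, whose tensor product costs at most $1/2+O(k^{-1/4})$ times the sum of their costs.
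4. Hence no quantity that is additive under tensor products approximates the communication complexity within a factor better than $2-O(k^{-1/4})$. The local ranks are asymptotically optimal among such quantities.

## 1 Introduction

Suppose that parties $A_1,\dots,A_k$ share nothing and wish to generate a known pure state $|\psi\rangle$ exactly. The least total number of qubits they must exchange is the *quantum communication complexity* $\mathsf{QComm}(\psi)$. For two parties it is the logarithm of the Schmidt rank, rounded up [JSWZ13]. So, apart from rounding, nothing is gained by generating several bipartite pure states together.

The multipartite measure was introduced in [JWYZ14]. Let $r_i$ be the rank of the reduced state of $A_i$, and let $\mathsf M(\psi)=\sum_i\lceil\log r_i\rceil$. Theorem 4 of that paper states that
$$\tfrac12\,\mathsf M(\psi)\le\mathsf{QComm}(\psi)\le\tfrac{k-1}{k}\,\mathsf M(\psi).\tag{1}$$
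One may hope to close this gap by replacing $\mathsf M$ with a finer additive quantity. That would require a direct sum theorem for $\mathsf{QComm}$.

Two known results support this hope. On a fixed tree network with free classical communication, the exact entanglement cost of each edge is the logarithm of a Schmidt rank, which is additive [YSM17]. Also, Sun [Sun26] and Shekhar and Elkouss [SE26, Theorem 4.4] recently proved that at least $(k-1)n$ EPR pairs are needed to obtain $n$ exact copies of $|GHZ_k\rangle=(|0^k\rangle+|1^k\rangle)/\sqrt2$ by local operations and classical communication. By teleportation, this gives
$$\mathsf{QComm}(GHZ_k^{\otimes n})=(k-1)n.\tag{2}$$

Savings are known when postselection is allowed: $k/2$ EPR pairs per copy then suffice asymptotically for GHZ states [VC17], and hence for W states [YGD14]. Those conversions may have vanishing success probability, and Eq. (2) shows that the first cannot be made deterministic. Single copies of Dicke states are studied, up to constant factors, in [CNS+26].

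In this paper we show that deterministic, exact protocols can violate direct sum by asymptotically the largest factor that Eq. (1) permits.

### 1.1 Many copies of one state

**Definition 1.** The *amortized complexity* of $|\psi\rangle$ is $\mathsf{QComm}^\infty(\psi)=\lim_n\mathsf{QComm}(\psi^{\otimes n})/n$.

The limit exists by subadditivity. By Eq. (1), it lies between $\frac12\sum_i\log r_i$ and $\frac{k-1}k\sum_i\log r_i$. Let $|W_k\rangle$ be the uniform superposition of the $k$-bit strings of weight one.

**Theorem 1.** For every $k\ge3$, we have $\mathsf{QComm}(W_k)=k-1$ and $\mathsf{QComm}^\infty(W_k)\le0.98(k-1)$. For all sufficiently large $k$,
$$\frac k2\le\mathsf{QComm}^\infty(W_k)\le\frac k2+\frac{\log^2(ek^3)}k.$$

Thus one copy meets the upper bound in Eq. (1), while many copies meet the lower bound up to an additive $o(1)$ per copy. The contrast with Eq. (2) is invisible to Schmidt ranks, since $W_k$ and $GHZ_k$ both have rank 2 across every cut. Exactness matters here: with vanishing error, Schumacher compression reduces the cost of $W_k$ to $O(\log k)$ per copy.

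The saving extends to a large class of states.

**Definition 2.** Let $|\psi\rangle\in(\mathbb C^d)^{\otimes k}$. A *profile* of $|\psi\rangle$ is a vector $h=(H(\mu_1),\dots,H(\mu_k))$, where the $\mu_i$ are the marginals of a distribution $\mu$ on $\{x\in[d]^k:\langle x|\psi\rangle\neq0\}$. Let $\theta(\psi)$ be the maximum of $\sum_ih_i/(k\log d)$ over all profiles.

This is a normalized form of the entropy maximization in Strassen's support functional [Str91].

**Theorem 2.** If $\theta(\psi)<1$, then $\mathsf{QComm}^\infty(\psi)\le\dfrac{(k-1)\log d}{2(1-\theta(\psi))}$.

For example, take any $k$-qubit state that is entangled across every cut and supported on strings of weight $o(k)$. Concavity of entropy gives $\theta=o(1)$. So one copy costs $k-1$, and the amortized cost is $(1/2+o(1))k$.

These single-copy lower bounds use the indivisibility of a qubit. The next theorem shows that direct sum also fails in high dimension, even for three parties. Let $\mathsf{QComm}_\epsilon(\psi)$ be the least cost of generating a state $\rho$ with $\sqrt{\langle\psi|\rho|\psi\rangle}\ge1-\epsilon$.

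**Theorem 3.** For every $k\ge3$ and every sufficiently large integer $s$, there is a $k$-partite pure state with
$$\mathsf{QComm}^\infty(\psi)\le k(k-1)s+2k^2,\qquad\mathsf{QComm}_{0.01}(\psi)\ge\Big(\frac32-\frac1k\Big)k(k-1)s-O_k(1).$$

### 1.2 Products of different states

With different states, the factor 2 is approached in high dimension, using a single copy of each.

**Theorem 4.** Let $k\ge8$ be an odd power of 2, let $1\le m\le\sqrt k$, and let $s$ be a positive multiple of $k$. Put $c=k(k-1)s$. There are explicit $k$-partite pure states $\psi_1,\dots,\psi_m$ such that $\mathsf{QComm}^\infty(\psi_a)\ge c$ and $\mathsf{QComm}_\epsilon(\psi_a)\ge(1-4\epsilon)c$ for all $a$ and $\epsilon$, whereas
$$\mathsf{QComm}(\psi_1\otimes\cdots\otimes\psi_m)\le\Big(\frac12+\frac3{\sqrt m}\Big)mc.$$

So $\mathsf{QComm}^\infty$ is itself not additive. This also shows up for two familiar states: to leading order, parties who generate GHZ states can obtain equally many W states for free.

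**Theorem 5.** $k\le\mathsf{QComm}^\infty(GHZ_k\otimes W_k)\le k+O(\sqrt{k\log k})$.

We can now say how far Eq. (1) can be improved.

**Corollary 6.** Fix $k\ge3$. Let $f$ be a real function on $k$-partite pure states with $f(\psi\otimes\phi)=f(\psi)+f(\phi)$. Suppose that $f\le\mathsf{QComm}\le\alpha f+\gamma$ for constants $\alpha>0$ and $\gamma$. Then $\alpha\ge3/2-1/k$ and $\alpha\ge2-O(k^{-1/4})$.

By Eq. (1), the function $f=\frac12\sum_i\log r_i$ achieves $\alpha=2-2/k$.

All our protocols let the branches of a superposition use the same channels for different purposes (Section 3). The obstacle for W states is that the direction of a channel cannot depend on the branch. We overcome it with an exact protocol in which a party obtains its share by sending half as many qubits as it will hold, and receiving the other half (Section 4).

## 2 Preliminaries

Logarithms are binary. We write $H$ for Shannon entropy and $\eta$ for binary entropy, and use the bounds $\eta(x)\le x\log(e/x)$ and $\eta(\frac{1-q}2)\le1-q^2/2$. A *Pauli string* is a tensor product of the matrices $I,X,Y,Z$.

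**Protocols.** A protocol starts from a product state and alternates local operations with one-qubit messages. Its *schedule*, the sequence of senders and receivers, is fixed in advance. There is no free classical communication or shared randomness.

A protocol for $|\psi\rangle$ is *clean* if it uses only local unitaries, starts from $|0\cdots0\rangle$, and ends in $|\psi\rangle|0\cdots0\rangle$. A *random clean protocol* is a finitely supported distribution over clean protocols. This notion serves only in existence proofs.

**Fact 7** ([Yao93, Kre95]). If nothing is discarded, the final state of a protocol with $c$ messages has the form
$$\sum_{y\in\{0,1\}^c}|v_1(y|_1)\rangle\otimes\cdots\otimes|v_k(y|_k)\rangle,$$
where $y|_i$ is the restriction of $y$ to the messages that $A_i$ sends or receives. In particular, if $c'$ messages cross a cut, then the Schmidt rank across it is at most $2^{c'}$.

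A $k$-qubit pure state that is entangled across every cut therefore needs a connected message graph. With Eq. (1), its complexity is exactly $k-1$.

**Quantum information.** Two purifications of a state differ by a unitary on the purifying system, after padding with ancillas. We also use the following consequence of the Eckart–Young theorem.

**Fact 8.** Suppose that every squared Schmidt coefficient of a unit vector is at most $2^{-r}$. Then its squared distance from any vector of Schmidt rank at most $2^{r-1}$ is at least $1/2$.

**Standard estimates.**

**Fact 9.**

1. (Hypercontractivity [Bon70].) A real polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Ef^{2p}\le(2p-1)^{kp}(\mathbb Ef^2)^p$ for integers $p\ge1$.
2. (Matrix Chernoff bound [Tro12].) Let $X_1,\dots,X_T$ be independent $D\times D$ matrices with $0\preceq X_t\preceq CI$ and $\mathbb EX_t=I$. For $0<\delta<1$, we have $\Pr[\|\frac1T\sum_tX_t-I\|>\delta]\le2De^{-\delta^2T/(3C)}$.
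3. (Warren's bound; see [Alo95].) For $v\le N$, a list of $N$ real polynomials of degree at most $k$ in $v$ variables has at most $(8ekN/v)^v$ sign patterns in $\{-1,0,1\}^N$.
4. (Weil's bound [LN97].) A cubic polynomial $g$ over a finite field $\mathbb F$ of characteristic 2 satisfies $|\sum_x(-1)^{\mathrm{Tr}\,g(x)}|\le2\sqrt{|\mathbb F|}$.

## 3 Generating Superpositions on a Common Schedule

Fix orthogonal decompositions $\mathcal H_i=\bigoplus_{a\in Z_i}\mathcal H_{i,a}$ of the local spaces. Write $|\psi\rangle=\sum_z\alpha_z|\psi_z\rangle$, where $\alpha_z\ne0$ and $|\psi_z\rangle$ is a unit vector in $\bigotimes_i\mathcal H_{i,z_i}$. We call the $|\psi_z\rangle$ *branches*, and put $L=\sum_i\lceil\log|Z_i|\rceil$.

The next lemma uses the random delays of [LMR94].

**Lemma 10.** Suppose that every branch has a random clean protocol in which $A_i$ sends $A_j$ at most $c_{ij}$ qubits in expectation. Then
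$$\mathsf{QComm}^\infty(\psi)\le\sum_{i\ne j}c_{ij}+2kL.$$

*Proof.* Let $R$ bound the number of messages in all these protocols. Fix integers $T,n$ and a sequence of labels $\mathbf z=(z^1,\dots,z^n)$. For each of the $n$ branches, independently choose a protocol from its distribution and a uniform delay $\tau\in\{0,\dots,T-1\}$. Send its $r$-th message in round $\tau+r$.

The number of messages from $A_i$ to $A_j$ in a given round is a sum of $n$ independent $\{0,1\}$ variables. Its mean is at most $nc_{ij}/T$ and its variance is at most $n$. Put $\lambda=k\sqrt{n(T+R)}$. By Chebyshev's inequality and a union bound over the $k(k-1)(T+R)$ counts, some outcome makes every count at most $nc_{ij}/T+\lambda$.

Fix such an outcome, and pad each count to $\lfloor nc_{ij}/T+\lambda\rfloor$ with qubits in state $|0\rangle$. This gives a clean protocol for $|\psi_{\mathbf z}\rangle=\bigotimes_l|\psi_{z^l}\rangle$ whose schedule does not depend on $\mathbf z$.

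Now $A_1$ prepares $\sum_{\mathbf z}\alpha_{\mathbf z}|\mathbf z\rangle^{\otimes k}$, where $\alpha_{\mathbf z}=\prod_l\alpha_{z^l}$, and sends one register to each other party. The parties follow the common schedule, controlling their unitaries on $\mathbf z$. They obtain $\sum_{\mathbf z}\alpha_{\mathbf z}|\mathbf z\rangle^{\otimes k}|\psi_{\mathbf z}\rangle$.

It remains to erase the labels. The other parties return their registers, and $A_1$ erases these using her own. Each $A_i$ then computes $(z_i^1,\dots,z_i^n)$ coherently from her output, which is possible because the spaces $\mathcal H_{i,a}$ are orthogonal. She sends the result to $A_1$, who uses it to erase that part of $\mathbf z$ and returns it. Then $A_i$ uncomputes it. The final state is $|\psi\rangle^{\otimes n}$.

The labels cost at most $2knL$ qubits, so the total cost is at most
$$(T+R)\Big(\frac nT\sum_{i\ne j}c_{ij}+k^2\lambda\Big)+2knL.$$
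Divide by $n$, let $n\to\infty$, and then let $T\to\infty$. ∎

## 4 Exact Generation from a Hub

Harrow, Hayden and Leung [HHL04] showed that a known $2s$-qubit state can be sent to one receiver, with high success probability, using $s$ EPR pairs, about $s$ qubits and shared randomness. See [AHSW06] for entangled states. We need a version with many receivers and no error. Its second step uses randomization by a few Pauli strings, as in [HLSW04].

**Lemma 11.** Let $|\phi\rangle$ be a $k$-partite pure state, and call one party the *hub*. Suppose that every other party $A_i$ holds $2s_i$ qubits, and let $N=\sum_is_i\ge1$. There is a clean protocol for $|\phi\rangle$ in which each such $A_i$ communicates only with the hub, using $s_i+O(k\log(2N))$ qubits in each direction.

*Proof.* The index $i$ ranges over the parties other than the hub. Let $D=2^N$.

*Step 1: an encoding with a nearly flat marginal.* Write $|\phi\rangle=\sum_x|x\rangle|\phi_x\rangle$, where $x=(x_i)_i$, $x_i\in\{0,1\}^{2s_i}$, and $|\phi_x\rangle$ belongs to the hub. Index the Pauli strings on $s_i$ qubits as $P_{x_i}$. Given signs $\varepsilon_i(x_i)$, define a unitary
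$$V_i|x_i\rangle=\varepsilon_i(x_i)(P_{x_i}\otimes I)|\Phi_i\rangle,$$
where $|\Phi_i\rangle$ consists of $s_i$ EPR pairs on registers $K_i,K_i'$.

Put $P_x=\bigotimes_iP_{x_i}$ and $\varepsilon(x)=\prod_i\varepsilon_i(x_i)$. The reduced state of $(\bigotimes_iV_i)|\phi\rangle$ on $K=(K_i)_i$ is $B/D$, where
$$B=\sum_{x,y}\varepsilon(x)\varepsilon(y)\langle\phi_y|\phi_x\rangle P_xP_y.$$

Choose the signs independently and uniformly, and expand $\mathbb E\operatorname{tr}B^N$. Each product of signs has expectation 0 or 1. Each product of Pauli strings has trace of modulus at most $D$. Hence
$$\mathbb E\operatorname{tr}B^N\le D\,\mathbb E\Big(\sum_x\varepsilon(x)\|\phi_x\|\Big)^{2N}\le D(2N)^{kN},$$
by Fact 9(1) and $\sum_x\|\phi_x\|^2=1$. We may therefore fix signs for which $\|B\|\le C:=2(2N)^k$.

*Step 2: flattening further.* A uniform Pauli string $Q$ on $K$ satisfies $\mathbb E\,QBQ=I$. Apply Fact 9(2) with $\delta=1/(2N)$ and $T=12CN^2(N+1)$. The failure probability is at most $(2/e)^{N+1}<1$. So there are Pauli strings $Q_1,\dots,Q_T$ with
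$$\frac1T\sum_tQ_tBQ_t=I+\Delta,\qquad\|\Delta\|\le\frac1{2N},\qquad\operatorname{tr}\Delta=0.\tag{3}$$

*Step 3: decomposing the error.* Let $g_1,\dots,g_{2N}$ be the single-qubit $X$ and $Z$ operators on $K$. Define
$$\Delta_0=\Delta,\qquad\Delta_j=\tfrac12(\Delta_{j-1}+g_j\Delta_{j-1}g_j),\qquad S_j=\tfrac12(\Delta_{j-1}-g_j\Delta_{j-1}g_j).$$
The matrix $\Delta_{2N}$ is the full Pauli average of a traceless matrix, so it is zero. Therefore
$$\sum_jS_j=\Delta,\qquad g_jS_jg_j=-S_j,\qquad\|S_j\|\le\frac1{2N}.\tag{4}$$

*Step 4: the protocol.* We use the following move. Suppose that the hub holds a purification of $K$, and that the state of $K$ is $\sum_{t=1}^J\sigma_t$ with $\sigma_t\succeq0$. Let $U_1,\dots,U_J$ be Pauli strings on $K$.

The hub changes the purification to $\sum_t|\sigma_t\rangle|t\rangle$, where $|\sigma_t\rangle$ purifies $\sigma_t$. It sends a coherent copy of $t$ to each $A_i$, who applies her tensor factor of $U_t$ and returns the copy. The hub erases the copies. The state of $K$ is now $\sum_tU_t\sigma_tU_t$, and the hub again holds a purification. The move costs each $A_i$ only $\lceil\log J\rceil$ qubits in each direction.

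To begin, each $A_i$ prepares $s_i$ EPR pairs, keeps one half of each as $K_i$, and sends the other halves to the hub. The state of $K$ is
$$\frac ID=\sum_{j=1}^{2N}\sum_\pm\frac1{2D}\Big(\frac I{2N}\pm S_j\Big).$$
By Eq. (4), every term is positive semidefinite. Perform the move, applying $I$ to the plus terms and $g_j$ to the $j$-th minus term. The state of $K$ becomes $(I+\Delta)/D$.

By Eq. (3), this equals $\sum_tQ_tBQ_t/(TD)$. A second move, with $U_t=Q_t$, turns it into $B/D$.

The hub now changes the purification to $(\bigotimes_iV_i)|\phi\rangle|0\cdots0\rangle$ and sends $K_i'$ to $A_i$, who applies $V_i^\dagger$. In each direction, $A_i$ has used $s_i+\lceil\log4N\rceil+\lceil\log T\rceil$ qubits. ∎

## 5 Communication Complexity of Many Copies

In this section we prove the results of Subsection 1.1. We first reduce the upper bounds to a routing problem.

**Definition 3.** A *plan* for a profile $h$ consists of a distribution $\pi$ on $[k]$ and, for each pair $\{i,j\}$, a distribution on simple paths between $i$ and $j$ in the complete graph. The *demand* of $\{i,j\}$ is $\pi_ih_j+\pi_jh_i$. The *load* $\ell_e$ of an edge $e$ is the sum over pairs of the demand times the probability that the pair's path uses $e$.

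For $b\ge2$, decompose each local space of $|\psi\rangle^{\otimes b}$ according to the type, that is, the empirical distribution, of the party's string in $[d]^b$. Then $L=O(\log b)$. Constants in terms $O(\log b)$ depend only on $k$ and $d$.

**Lemma 12.** To each branch of $|\psi\rangle^{\otimes b}$ corresponds a profile $h$ with the following property. Every plan for $h$ gives a random clean protocol for the branch that sends, in expectation, at most $b\ell_e/2+O(\log b)$ qubits in each direction of each edge $e$.

Consequently, if every profile has a plan with all loads at most $\ell$, then $\mathsf{QComm}^\infty(\psi)\le\binom k2\ell$.

*Proof.* A basis vector occurring in the branch is a list of $b$ points in the support of $|\psi\rangle$. The marginals of their empirical distribution are the local types of the branch. Let $h$ be the resulting profile.

The type class of $A_i$ has at most $2^{bh_i}$ strings. So, up to local isometries, $A_i$ holds $2\lceil bh_i/2\rceil$ qubits of the branch. If $h=0$, the branch is a product state and there is nothing to prove.

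Otherwise choose a hub $j\sim\pi$ and apply Lemma 11. Forward the messages between $A_i$ and $A_j$ along a path drawn from the plan. Each edge of this path carries at most $bh_i/2+O(\log b)$ qubits each way. Taking expectations proves the first claim.

Lemma 10 then gives $b\,\mathsf{QComm}^\infty(\psi)=\mathsf{QComm}^\infty(\psi^{\otimes b})\le\binom k2b\ell+O(\log b)$. Let $b\to\infty$. ∎

**Theorem 2** (Restated). If $\theta(\psi)<1$, then $\mathsf{QComm}^\infty(\psi)\le\frac{(k-1)\log d}{2(1-\theta(\psi))}$.

*Proof.* Given a profile, put $x_i=h_i/\log d\in[0,1]$. Take $\pi_i$ proportional to $1-x_i$, and route every demand on its direct edge. The load of $\{i,j\}$ is
$$\frac{x_i(1-x_j)+x_j(1-x_i)}{k-\sum_lx_l}\log d\le\frac{\log d}{k(1-\theta(\psi))}.$$
Apply Lemma 12. ∎

For W states we can do better by routing through random intermediate parties, as in [VB81].

**Theorem 1** (Restated). For $k\ge3$, $\mathsf{QComm}(W_k)=k-1$ and $\mathsf{QComm}^\infty(W_k)\le0.98(k-1)$. For large $k$, $\frac k2\le\mathsf{QComm}^\infty(W_k)\le\frac k2+\frac{\log^2(ek^3)}k$.

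*Proof.* The single-copy value was noted after Fact 7. The lower bound $k/2$ follows from Eq. (1).

Every profile has the form $h_i=\eta(p_i)$ for a probability vector $p$. In particular, $\sum_ih_i\le k\eta(1/k)\le\log(ek)$. Relabel the parties so that $h_1\ge\cdots\ge h_k$. At most two of the $p_i$ exceed $1/3$, so $h_j\le\eta(1/3)<0.92$ for $j\ge3$.

*All $k\ge3$.* Take $\pi_1=\pi_2=0.98/k$ and divide the remaining mass equally, so that $\pi_j\le1.04/k$. With direct routing, every load is at most
$$\tfrac1k\max\{2\cdot0.98,\ \ 1.04+0.98\cdot0.92,\ \ 2\cdot1.04\cdot0.92\}=\tfrac{1.96}k.$$
Lemma 12 gives the bound $0.98(k-1)$.

*Large $k$.* Take $\pi_1=0$ and $\pi_j=1/(k-1)$ for $j\ge2$. We measure demands and loads in units of $1/(k-1)$. The demand of $\{1,j\}$ is then $h_1$, and that of $\{i,j\}$ with $i,j\ge2$ is $h_i+h_j$. Put
$$G=\sum_{j\ge3}h_j,\qquad\Lambda=\{j\ge3:h_j\le0.05\}.$$
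Then $G\le\log(ek)$ and $|\Lambda|\ge k-2-20\log(ek)$.

Route the demand of $\{1,j\}$ directly. For $j\ge3$, also route an amount $h_2$ of the demand of $\{2,j\}$ directly. Route everything else through a uniformly random $v\in\Lambda$, using the direct edge if $v$ is an endpoint. There are three kinds of edges.

An edge $\{1,j\}$ has load $h_1\le1$.

Next consider an edge $\{i,j\}$ with $i,j\ge3$. It is used only by demands with endpoint $i$ when $v=j$, and by demands with endpoint $j$ when $v=i$. So its load is zero unless $i$ or $j$ lies in $\Lambda$, in which case $h_i+h_j\le0.97$. The randomly routed demands with endpoint $i$ total at most $kh_i+G$. The load is therefore at most $(0.97k+2G)/|\Lambda|$, which is below 1 for large $k$.

Finally, an edge $\{2,j\}$ with $j\ge3$ has load at most $h_2+G/|\Lambda|$. Let $q=\sum_{l\ge3}p_l$. Since $\min(p_1,p_2)\le(1-q)/2$ and $h_2\le h_1$, we have $h_2\le1-q^2/2$. Concavity gives $G\le q\log(ek/q)$. For large $k$ we have $|\Lambda|\ge k/2$, so the load is at most
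$$1-\frac{q^2}2+\frac{2q}k\log\frac{ek}q.$$
Put $a=\log(ek^3)$. If $q\ge k^{-2}$, this is at most $1-q^2/2+2aq/k\le1+2a^2/k^2$. If $q<k^{-2}$, it is at most $1+2a/k^3$, because $q\log(ek/q)$ is increasing on $[0,1]$.

Thus all loads are at most $1+2a^2/k^2$ in our units. Lemma 12 gives
$$\mathsf{QComm}^\infty(W_k)\le\binom k2\frac{1+2a^2/k^2}{k-1}=\frac k2+\frac{a^2}k.\qquad∎$$

**Theorem 3** (Restated). For $k\ge3$ and large $s$, some $k$-partite pure state has $\mathsf{QComm}^\infty(\psi)\le k(k-1)s+2k^2$ and $\mathsf{QComm}_{0.01}(\psi)\ge(\frac32-\frac1k)k(k-1)s-O_k(1)$.

*Proof.* Let $|E\rangle$ consist of $2s$ EPR pairs between every two parties. Let $N=2^{k^2s}$. For $\sigma\in\{\pm1\}^N$, let $|R_\sigma\rangle=N^{-1/2}\sum_x\sigma(x)|x\rangle$, with $ks$ qubits per party. Place these two states in orthogonal summands of each local space, and set
$$|\psi\rangle=(|E\rangle+|R_\sigma\rangle)/\sqrt2.$$

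*Upper bound.* To generate $|E\rangle$, every party sends $s$ EPR halves to every other party. To generate $|R_\sigma\rangle$, a uniformly random party prepares it and sends out the shares. In both cases each ordered pair uses $s$ qubits in expectation. Apply Lemma 10 with $L=k$.

*Lower bound.* Consider a protocol with fidelity at least $0.99$. Let $b_i$ be the number of messages that $A_i$ sends or receives. Purify the protocol and measure all ancillas in the computational basis. Some outcome leaves a unit vector $|\phi\rangle$ with $|\langle\psi|\phi\rangle|\ge0.99$. This vector still has the form in Fact 7, and after a change of phase $\|\psi-\phi\|^2\le0.02$.

Project locally onto the summands containing $|E\rangle$. If $b_i<2(k-1)s$, then Facts 7 and 8 give $\|\psi-\phi\|^2\ge1/4$. Hence $b_i\ge2(k-1)s$ for all $i$.

We now choose $\sigma$ to force some $b_i>k(k-1)s-C$, where $C$ depends only on $k$. Suppose that all $b_i\le k(k-1)s-C$, and consider the $N$ coordinates $x$ of $|R_\sigma\rangle$. By Fact 7, the numbers $\operatorname{Re}\langle x|\phi\rangle$ are polynomials of degree $k$ in at most
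$$2\sum_i2^{ks+b_i}\le\kappa N,\qquad\kappa=2k2^{-C},$$
real variables. These polynomials depend only on the number of messages between each two parties, for which there are at most $(k^2s)^{k^2}$ choices.

Fix an integer $C$ such that $\kappa\le1$ and $\kappa\log(8ek/\kappa)\le1/4$. By Fact 9(3), each choice gives at most $2^{N/4}$ sign patterns.

Each coordinate whose sign differs from $\sigma(x)$ contributes at least $1/(2N)$ to $\|\psi-\phi\|^2$. So there are at most $0.04N$ such coordinates, and one pattern serves at most $2^{\eta(0.04)N}\le2^{N/4}$ vectors $\sigma$. For large $s$ we have $(k^2s)^{k^2}2^{N/2}<2^N$, so some $\sigma$ is served by no pattern.

For this $\sigma$, every protocol with fidelity at least $0.99$ costs
$$\tfrac12\sum_ib_i\ge\tfrac12\big(2(k-1)^2s+k(k-1)s-C\big)=\Big(\frac32-\frac1k\Big)k(k-1)s-\frac C2.\qquad∎$$

## 6 Communication Complexity of Tensor Products

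We turn to the results of Subsection 1.2. In the first construction, each state is highly entangled across its own family of cuts. Cuts from different families are mostly close to orthogonal, so their demands average out.

**Theorem 4** (Restated). Let $k\ge8$ be an odd power of 2, $1\le m\le\sqrt k$, $k\mid s$, and $c=k(k-1)s$. There are explicit states with $\mathsf{QComm}^\infty(\psi_a)\ge c$, $\mathsf{QComm}_\epsilon(\psi_a)\ge(1-4\epsilon)c$, and $\mathsf{QComm}(\bigotimes_a\psi_a)\le(\frac12+\frac3{\sqrt m})mc$.

*Proof.* Identify the parties with the field $\mathbb F$ of order $k$. Cubing permutes $\mathbb F$, because $3\nmid k-1$. Let $a$ range over $m$ distinct elements of $\mathbb F$. For $\beta\ne0$, define
$$u_{a,\beta}(x)=(-1)^{\mathrm{Tr}(\beta(x+a)^3)}.$$
This splits the parties into two equal sets. For fixed $a$, any two parties are separated by exactly $k/2$ values of $\beta$.

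Let $|\Phi_{a,\beta}\rangle$ consist of $2s$ EPR pairs between every two parties separated by $u_{a,\beta}$. Each party holds $ks$ qubits of it. Define
$$|\psi_a\rangle=\frac1{\sqrt{k-1}}\sum_{\beta\ne0}|\beta\rangle^{\otimes k}|\Phi_{a,\beta}\rangle,$$
where each party holds one copy of $\beta$.

*Lower bounds.* The state $|\Phi_{a,\beta}\rangle$ has $r=sk^2/2$ EPR pairs across its cut. So an exact protocol for $\psi_a^{\otimes n}$ sends at least $nr$ qubits across each of the $k-1$ cuts. Each message crosses $k/2$ of them. The cost is thus at least $2(k-1)nr/k=nc$.

Now take a purified protocol for $\psi_a$ with fidelity at least $1-\epsilon$. Its output is within squared distance $2\epsilon$ of $|\psi_a\rangle|\chi\rangle$ for some ancilla state $|\chi\rangle$. Suppose that fewer than $r$ messages cross the cut $u_{a,\beta}$. By Facts 7 and 8, the component in which all labels equal $\beta$ contributes at least $1/(2(k-1))$ to this squared distance. So this happens for at most $4\epsilon(k-1)$ values of $\beta$. Counting over the other cuts gives cost at least $(1-4\epsilon)c$.

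*Correlations between cuts.* Fix labels $(\beta_a)_a$, and write $u_a=u_{a,\beta_a}$. Let $a'\ne a$. If $\beta_a\ne\beta_{a'}$, then $|\langle u_a,u_{a'}\rangle|\le2\sqrt k$ by Fact 9(4).

If both labels equal $\beta$, put $\delta=a+a'$. Up to a constant, the exponent of $u_a(x)u_{a'}(x)$ is
$$\mathrm{Tr}(\beta\delta x^2+\beta\delta^2x)=\mathrm{Tr}\big((\beta\delta+\beta^2\delta^4)x^2\big).$$
The inner product therefore vanishes unless $\beta\delta^3=1$. For each $a$, this leaves at most one exceptional $a'$.

Let $E_{xy}=\sum_au_a(x)u_a(y)$. For every $x$,
$$\sum_yE_{xy}^2\le\sum_{a,a'}|\langle u_a,u_{a'}\rangle|\le m(2k+2m\sqrt k)\le4mk.$$
By Cauchy–Schwarz,
$$\sum_y|E_{xy}|\le2k\sqrt m.\tag{5}$$

*The joint protocol.* One party prepares the label registers and distributes them, using $(k-1)m\log k$ qubits. All later operations are controlled on the labels.

Parties $x$ and $y$ need $s(m-E_{xy})$ EPR pairs. Give every unordered pair a channel of $sm$ qubits, in a fixed direction, and create up to $sm$ of its EPR pairs directly.

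The number still missing is at most $s|E_{xy}|$ and is a multiple of $k$. Divide these EPR pairs equally among all $k$ parties. Each party $z$ prepares its portion and sends the halves to $x$ and $y$, keeping its own halves if $z\in\{x,y\}$. By Eq. (5), $z$ sends at most $2s\sqrt m$ such qubits to $x$ in total. So a further channel of $\lfloor2s\sqrt m\rfloor$ qubits for each ordered pair suffices.

Unused positions carry $|0\rangle$, so the schedule is independent of the labels. Each party finally permutes her EPR halves into her output registers, leaving all ancillas in $|0\rangle$. The cost is at most
$$(k-1)m\log k+\binom k2sm+2k(k-1)s\sqrt m\le\Big(\frac m2+3\sqrt m\Big)c.\qquad∎$$

**Theorem 5** (Restated). $k\le\mathsf{QComm}^\infty(GHZ_k\otimes W_k)\le k+O(\sqrt{k\log k})$.

*Proof.* The lower bound follows from Eq. (1). For the upper bound, put $\delta=\sqrt{\log(ek)/k}$, and assume that $k$ is large enough that $\delta<1/2$.

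Let $b$ be even, and decompose $(GHZ_k\otimes W_k)^{\otimes b}$ by the local types of the W part. A branch is $GHZ_k^{\otimes b}$ tensored with a branch of $W_k^{\otimes b}$, which has some profile $h$. Let $\Lambda=\{i:h_i\le\delta\}$ and $\lambda=|\Lambda|$. Since $\sum_ih_i\le\log(ek)$, we have $\lambda\ge(1-\delta)k$.

For the W part, use Lemma 12 with $\pi$ uniform on $\Lambda$ and direct routing. Up to $O(\log b)$, the expected traffic per direction is at most $b\delta/\lambda$ on edges inside $\Lambda$, at most $b/(2\lambda)$ on edges leaving $\Lambda$, and zero elsewhere.

For the GHZ part, order $\Lambda$ at random. The first party prepares the uniform superposition of $b$-bit strings, and each party in turn sends a coherent copy to the next. The expected traffic is $b/\lambda$ per direction on edges inside $\Lambda$.

Each party outside $\Lambda$ obtains her copy from a uniformly random member of $\Lambda$, by coherent superdense coding [Har04]. She sends $b/2$ EPR halves, the member applies the Pauli string indexed by his $b$ bits and returns them, and she decodes in the Bell basis. The expected traffic is $b/(2\lambda)$ per direction on edges leaving $\Lambda$.

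Every ordered pair thus uses at most $b(1+\delta)/((1-\delta)k)+O(\log b)$ qubits in expectation. Applying Lemma 10 and letting $b\to\infty$ gives the bound $(k-1)(1+\delta)/(1-\delta)$. ∎

**Corollary 6** (Restated). If $f$ is additive and $f\le\mathsf{QComm}\le\alpha f+\gamma$ on $k$-partite pure states, with $k\ge3$ and $\alpha>0$, then $\alpha\ge3/2-1/k$ and $\alpha\ge2-O(k^{-1/4})$.

*Proof.* Additivity gives $f\le\mathsf{QComm}^\infty$. The first bound follows from Theorem 3 as $s\to\infty$.

For the second we may assume $k\ge8$. Apply Theorem 4 to the largest odd power of two $k'\le k$, with $m=\lfloor\sqrt{k'}\rfloor$. Give the remaining parties trivial shares. This does not change $\mathsf{QComm}$, because $A_1$ can simulate them. Then
$$mc\le\sum_a\mathsf{QComm}(\psi_a)\le\alpha f\Big(\bigotimes_a\psi_a\Big)+m\gamma\le\alpha\Big(\frac12+\frac3{\sqrt m}\Big)mc+m\gamma.$$
Let $s\to\infty$ and use $k'>k/4$. ∎

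## References

- [AHSW06] A. Abeyesinghe, P. Hayden, G. Smith, A. Winter. Optimal superdense coding of entangled states. *IEEE Trans. Inf. Theory*, 2006.
- [Alo95] N. Alon. Tools from higher algebra. *Handbook of Combinatorics*, 1995.
- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- [CNS+26] Z. Chen, J. Nie, X. Sun, J. Zhang, J. Zhu. Scalable multi-QPU circuit design for Dicke state preparation. arXiv:2601.20393.
- [Har04] A. Harrow. Coherent communication of classical messages. *Phys. Rev. Lett.*, 2004.
- [HHL04] A. Harrow, P. Hayden, D. Leung. Superdense coding of quantum states. *Phys. Rev. Lett.*, 2004.
- [HLSW04] P. Hayden, D. Leung, P. Shor, A. Winter. Randomizing quantum states: constructions and applications. *Commun. Math. Phys.*, 2004.
- [JSWZ13] R. Jain, Y. Shi, Z. Wei, S. Zhang. Correlation/communication complexity of generating bipartite states. arXiv:1203.1153.
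- [JWYZ14] R. Jain, Z. Wei, P. Yao, S. Zhang. Multipartite quantum correlation and communication complexities. arXiv:1405.6015.
- [Kre95] I. Kremer. *Quantum Communication*. Master's thesis, Hebrew University, 1995.
- [LMR94] T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
- [LN97] R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- [SE26] S. Shekhar, D. Elkouss. An entanglement monotone for GHZ distillation. arXiv:2611.37558.
- [Str91] V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. *J. Reine Angew. Math.*, 1991.
- [Sun26] H. Sun. The capacity of conference key agreement over GHZ networks. arXiv:2611.32886.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [VB81] L. Valiant, G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
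- [VC17] P. Vrana, M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Commun. Math. Phys.*, 2017.
- [Yao93] A. Yao. Quantum circuit complexity. *FOCS*, 1993.
- [YGD14] N. Yu, C. Guo, R. Duan. Obtaining a W state from a Greenberger–Horne–Zeilinger state via stochastic local operations and classical communication with a rate approaching unity. *Phys. Rev. Lett.*, 2014.
- [YSM17] H. Yamasaki, A. Soeda, M. Murao. Graph-associated entanglement cost of a multipartite state in exact and finite-block-length approximate constructions. *Phys. Rev. A*, 2017.
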